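# The most probable path of Gaussian process emulated MCMC collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

When the random numbers of a Metropolis-Hastings (MH) sampler are held fixed, a Gaussian process (GP) model for the log-likelihood induces a distribution over the paths the sampler can take. The most probable path has been suggested as a natural, if intractable, estimate of the exact chain. We ask what this path looks like and show that it is degenerate. For random-walk MH on a box with a Matérn or squared exponential kernel, its acceptance rate tends to zero as the chain grows, however many noisy evaluations were used to fit the GP. For differentiable GPs in two or more dimensions, nearly all of its samples gather at the vertices of the box. We determine its log-probability, with the exact exponent for Matérn kernels and the exact constant for the squared exponential kernel. To the same accuracy, the greedy path used in practice is as probable as any path that keeps moving. Subexponentially many paths carry nearly all of the probability.

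## 1 Introduction

If a log-likelihood is expensive and can only be evaluated with noise, it is common to model it with a GP and to run Markov chain Monte Carlo (MCMC) on the model. The GP-MH algorithm of Järvenpää and Corander (2024), which builds on Meeds and Welling (2014), makes at each iteration the accept/reject decision that the GP considers more probable.

Järvenpää and Corander (2024, Section 5.3) interpret this algorithm through a *Bayesian MH sampler*. Once the random numbers are fixed, the MH output is a deterministic function of the log-likelihood. The GP therefore induces a posterior distribution over the $2^n$ possible paths of length $n$, and GP-MH is a greedy estimate of the true path. They suggest that the most probable path might be a more natural estimate. They set it aside because it appears intractable, as do sums over the paths.

This leaves a more basic question unasked: *would the most probable path be a good set of samples?* We show that it would not. It corresponds to an implausible log-likelihood that traps the chain in a shrinking region. A trapped chain makes few close decisions, so a large set of log-likelihoods agree on its path. For long chains this outweighs the implausibility of the trap.

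We also quantify the effect. For example, take a two-dimensional parameter and the Matérn kernel with $\nu=5/2$. The true path and the GP-MH path both have probability $\exp(-n^{4/9+o(1)})$. The most probable path has probability $\exp(-n^{2/9+o(1)})$, and nearly all of its samples lie within $n^{-1/9+o(1)}$ of a corner of the parameter space.

Section 2 describes the setting and earlier work. Section 3 states the results, Section 4 interprets them and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Background

The parameter space is a box, rescaled to $\Theta=[0,1]^p$, and the prior density $\pi$ satisfies $\log\pi\in C^2(\Theta)$. We write $\|x\|$ for the maximum norm and $|S|$ for the volume of $S\subset\Theta$.

### 2.1 Metropolis-Hastings with fixed random numbers

For a continuous log-likelihood $f$, let $\ell_f=\log\pi+f$ on $\Theta$ and $\ell_f=-\infty$ elsewhere. The target density is $\pi_f\propto e^{\ell_f}$ and the acceptance probability is
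$$\alpha_f(x,y)=\min\{1,e^{\ell_f(y)-\ell_f(x)}\}.$$
Let $r_i\sim\mathcal N_p(0,\Sigma)$, with $\Sigma$ non-singular and density $q$, and $u_i\sim\mathcal U([0,1])$ all be independent. The chain starts from a fixed $\theta_0\in\Theta$. At iteration $i$ it proposes $\theta_i'=\theta_{i-1}+r_i$. It sets $\theta_i=\theta_i'$ if $u_i\le\alpha_f(\theta_{i-1},\theta_i')$, and $\theta_i=\theta_{i-1}$ otherwise.

We call $(\theta_0,\dots,\theta_n)$ the *path of $f$*. The same random numbers are used for every $f$. The set of all $f$ that produce a given path is the *cell* of that path.

### 2.2 GP model and the Bayesian MH sampler

We use the model of Järvenpää and Corander (2024, Section 3.2). A priori $f=\sum_j\xi_jh_j+G$. Here the $h_j$ are finitely many polynomials (possibly none), the $\xi_j$ are Gaussian, and $G$ is an independent, centred, stationary GP. Its kernel $k$ is either Matérn with smoothness $\nu>0$ or squared exponential (SE), with any fixed variance and length-scales.

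The data are $t\ge0$ evaluations of $f$ with independent Gaussian noise of positive variance. They are fixed and do not depend on the random numbers. We denote the GP posterior by $\Pi$ and its mean by $m_t$.

The Bayesian MH sampler gives each path the $\Pi$-probability of its cell. We write
$$P_n(f)=\Pi(f':f'\text{ and }f\text{ have the same path}),\qquad P_n^*=\max_fP_n(f).$$
With the data fixed, the GP-MH path is the path of $m_t$.

### 2.3 Other related literature

Theory for GP surrogates mostly concerns the error in the target density (Stuart and Teckentrup, 2018). Roberts et al. (2026) survey the area, including the propagation of GP uncertainty through a sampler. We know of no earlier analysis of the path distribution. The same binary tree appears in prefetching, where likely branches are evaluated in parallel (Brockwell, 2006; Angelino et al., 2014). Pairs of random-walk chains that share their random numbers are studied by Papp and Sherlock (2022).

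The mode of a distribution over sequences can be atypical, as is known for hidden Markov models (Lember and Koloydenko, 2014) and machine translation (Stahlberg and Byrne, 2019). The trade-off between prior density and cell volume behind our result is familiar from minimum message length estimation (Wallace and Freeman, 1987).

We borrow the comparison of two independent draws from Haussler and Opper (1997), who bound mutual information for independent observations. The rate for the true path in Theorem 1 is what their approach would suggest, given known small ball and entropy estimates (Aurzada et al., 2009; Kühn, 2011; van der Vaart and van Zanten, 2011). Such averaged bounds do not describe the largest cell, which behaves differently.

## 3 Posterior probabilities of MH paths

Let $s=\min\{\nu,1\}$ and define the following sequences.

| Kernel | $\Lambda_n$ | $\Lambda_n^*$ | $w_n$ |
|---|---|---|---|
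| Matérn | $n^{p/(p+\nu)}$ | $\Lambda_n^{2s/(2s+p)}$ | $\Lambda_n^{-1/(2s+p)}$ |
| SE | $\dfrac{2^p}{(p+1)!}\dfrac{(\log n)^{p+1}}{(\log\log n)^p}$ | $p^{-p}\Lambda_n$ | $(\log n)^{-(p-1)/2}$ |

We write $X_n\simeq x_n$ if $\log X_n/\log x_n\to1$ in the Matérn case, and if $X_n/x_n\to1$ in the SE case. Limits are in probability over the random numbers as $n\to\infty$.

### 3.1 Paths that keep moving

**Theorem 1.** *Each of the following quantities is $\simeq\Lambda_n$:*

*(a) $-\log P_n(f)$, where $f\sim\Pi$ is independent of the random numbers;*

*(b) $-\log P_n(m_t)$;*

*(c) the logarithm of the least number of paths with total probability at least $0.95$;*

*(d) minus the logarithm of the largest probability of a path with at least $\rho n$ acceptances, for any fixed $\rho>0$ below the stationary acceptance rate of the chain of $m_t$.*

Parts (b) and (d) justify the greedy rule. To this accuracy, no search among paths with a non-vanishing acceptance rate improves on GP-MH.

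### 3.2 The most probable path

Without the restriction on the acceptance rate, the answer changes.

**Theorem 2.** *We have $-\log P_n^*\simeq\Lambda_n^*$. Moreover, for every $\rho>0$, with probability tending to one, every most probable path has fewer than $\rho n$ acceptances.*

We can also locate the samples.

**Theorem 3.** *Fix $\eta\in(0,1)$. With probability tending to one, every most probable path has all but $n/\log n$ of its samples*

*(a) in a union of at most $n^\eta$ balls of radius $w_n$, if the kernel is Matérn;*

*(b) within distance $w_n^{1-\eta}$ of the vertices of $\Theta$, if the kernel is Matérn with $\nu>1$, or SE with $p\ge2$.*

In case (b), let $h(\theta)$ be the distance from $\theta$ to the nearest vertex. The average of $h$ along the most probable path tends to zero, although $\int h\,\mathrm d\pi_f>0$ for every $f$. The average along the GP-MH path tends to $\int h\,\mathrm d\pi_{m_t}$.

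## 4 Interpretations of the results

### 4.1 Why the mode collapses

The following heuristic explains the Matérn exponents. A chain that moves through $\Theta$ determines $f$ down to the spatial scale $n^{-1/(p+\nu)}$. This fixes about $\Lambda_n$ degrees of freedom, and each lowers the log-probability of the cell. A chain confined to a cube of side $w$ fixes only $w^p\Lambda_n$ of them.

Confinement has its own cost under the GP. An interior peak of width $w$ costs about $w^{-2\min\{\nu,2\}}$. A linear tilt that presses the chain into a vertex costs about $w^{-2}$, which is cheaper when $\nu>1$. Minimising $w^{-2s}+w^p\Lambda_n$ gives $w_n$ and $\Lambda_n^*$. The data change these costs only by constant factors.

### 4.2 Computational consequences

At each depth of the tree, at most $1/x$ nodes have probability $x$ or more. Best-first search therefore finds a most probable path using at most $2n/P_n^*$ evaluations of a multivariate Gaussian CDF. By Theorem 2 this number is subexponential for Matérn kernels and quasi-polynomial for the SE kernel.

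Sums over paths can be pruned too. For the SE kernel, discard every node with probability below $e^{-(1+\eta)\Lambda_n}$. This leaves at most $(n+1)e^{(1+\eta)\Lambda_n}$ nodes and, by Theorem 1(a), loses probability $o(1)$. The threshold $\exp(-\Lambda_n^{1+\eta})$ plays the same role for Matérn kernels.

## 5 Summary and discussion

We determined the probabilities of the true, greedy and most probable paths of the Bayesian MH sampler. The greedy path is as probable as the true one, whereas the most probable path does not represent the posterior. Replacing the greedy rule by exact maximisation would thus make GP-MH worse for long chains.

The results are asymptotic in $n$ with the data fixed. An accurate GP delays the collapse, and for the SE kernel the rates are logarithmic. We make no claim about a particular chain length. The attraction to vertices depends on the shape of $\Theta$, and other domains would need separate analysis. For the SE kernel with $p=1$, we proved that the acceptance rate vanishes but did not locate the samples.

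## Appendix A. Auxiliary results

Throughout, $n$ is large, $L=\log n$ and $J=L/\log L$. We set $\varepsilon_n=\Lambda_n/n$ for Matérn kernels, so that $\varepsilon_n^{-p/\nu}=\Lambda_n$, and $\varepsilon_n=1/n$ for the SE kernel. Positive constants $c,C$ may depend on all fixed quantities, but not on $n$, $f$ or $f'$. "W.h.p." means with probability tending to one. We write $\operatorname{osc}_S$ for the supremum minus the infimum over $S$.

### A.1 Properties of the GP

We use the following standard facts. See Bogachev (1998) for those on Gaussian measures. Below, $K$ and $K'$ are closed, symmetric, convex sets of functions, and $\|\cdot\|_k$ is the reproducing kernel Hilbert space (RKHS) norm of $k$.

**(F1)** $\Pi$ has a bounded density with respect to the prior. Upper bounds on probabilities can therefore be proved under the prior.

**(F2)** Anderson's inequality gives $\Pi(f+K)\le\Pi(m_t+K)$ for every $f$. The Gaussian correlation inequality (Royen, 2014) gives $\Pi(m_t+(K\cap K'))\ge\Pi(m_t+K)\,\Pi(m_t+K')$.

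**(F3)** The Cameron-Martin norm of $\Pi$ is at most $C\|\cdot\|_k$. The Cameron-Martin formula, combined with symmetry and with the Cauchy-Schwarz inequality respectively, gives for Borel sets $E$
$$\Pi(m_t+\phi+K)\ge e^{-C\|\phi\|_k^2}\,\Pi(m_t+K),\qquad \Pi(E)\ge e^{-C\|\phi\|_k^2}\,\Pi(E-\phi)^2.$$

**(F4)** A Matérn process has paths in $C^\beta$ for $\beta<\nu$, and its RKHS is the Sobolev space of order $\nu+p/2$ (van der Vaart and van Zanten, 2011). By Fernique's theorem, $\Pi(\|f\|_{C^\beta}>A)\le Ce^{-cA^2}$. Fix a smooth $\psi$ supported in $(-1,1)^p$ with $\psi(0)=1$. By scaling, $\|\psi((\cdot-x)/h)\|_k^2\le Ch^{-2\nu}$ for $h\le1$.

**(F5)** If $Q$ is a box, $S\subset Q$ is measurable and $P$ is a polynomial of degree at most $j$, then $\sup_Q|P|\le(4p|Q|/|S|)^j\sup_S|P|$ (Brudnyi and Ganzburg, 1973).

For either kernel, the partial derivatives of $\phi_1=k(\cdot,(-1,\dots,-1))$ are negative and continuous on $\Theta$. Hence
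$$c\|x\|\le\phi_1(0)-\phi_1(x)\le C\|x\|,\qquad x\in\Theta.\tag{A.1}$$

For the SE kernel with variance $\sigma^2$ and length-scales $l$, comparing covariances shows that
$$G(x)=\sigma e^{-|x/l|^2/2}\sum_{\mathbf j\in\mathbb N_0^p}Z_{\mathbf j}\frac{(x/l)^{\mathbf j}}{\sqrt{\mathbf j!}},\qquad Z_{\mathbf j}\ \text{i.i.d. }\mathcal N(0,1).\tag{A.2}$$
In this case put $A=L^{(p+1)/2}$. Let $\mathcal R_n$ be the set of functions that have an expansion with all $|\xi_j|\le A$ and $|Z_{\mathbf j}|\le A+|\mathbf j|$. Then $\Pi(\mathcal R_n^c)\le Ce^{-cL^{p+1}}$, which is negligible because $\Lambda_n=o(L^{p+1})$.

Each $f\in\mathcal R_n$ is entire, with $|f(z)|\le CAe^{C|z|^2}$ on $\mathbb C^p$. By Cauchy's estimates, $\|f\|_{C^2}\le CA$, and the Taylor polynomial $T_jf$ of degree $j$ satisfies
$$\|f-T_jf\|_\infty\le CA(C/j)^{j/2}.\tag{A.3}$$
For $j=\lfloor5J\rfloor$ this error is at most $n^{-2}$. Finally, for fixed $a_i\ge0$, a Riemann sum gives
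$$\sum_{\mathbf j}\Big(L-\log L\sum_i(a_i+\tfrac12)j_i\Big)_+=(1+o(1))\frac{\Lambda_n}{\prod_i(1+2a_i)}.\tag{A.4}$$
This sum has $O(J^p)$ non-zero terms, so errors of $o(L)$ per term do not affect it.

**Lemma A.1.** *Let $Q\subset\Theta$ be a cube of side $w$. There is a finite set $\mathcal G$ such that $\Pi(\min_{g\in\mathcal G}\sup_Q|f-g|\le\varepsilon_n)\to1$ and:*

*(i) for Matérn kernels, if $w^p\Lambda_n\ge1$, then $\log\#\mathcal G\le w^p\Lambda_nn^\zeta$ for any fixed $\zeta>0$;*

*(ii) for the SE kernel, if $Q=[0,w]^p$ and $w\le CL^{-a}$ with $a\ge0$, then $\log\#\mathcal G\le(1+o(1))\Lambda_n/(1+2a)^p$.*

*Proof.* (i) By (F4) we may assume $\|f\|_{C^\beta}\le L$. Divide $Q$ into cubes of side about $c(\varepsilon_n/L)^{1/\beta}$. On each, approximate $f$ by a Taylor polynomial with rounded coefficients. Each cube contributes $O(L)$ to $\log\#\mathcal G$. Now take $\beta$ close to $\nu$.

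(ii) We may assume $f\in\mathcal R_n$. Put $b=(a+\frac12)\log L$. On $Q$, the function multiplying $Z_{\mathbf j}$ in (A.2) is bounded by $t_{\mathbf j}=C^{|\mathbf j|+1}L^{-a|\mathbf j|}|\mathbf j|^{-|\mathbf j|/2}$. The terms with $|\mathbf j|>2L/b$ sum to at most $n^{-2+o(1)}$. For the others, $\log t_{\mathbf j}=-b|\mathbf j|+o(L)$. Round each of these $Z_{\mathbf j}$ to a multiple of $1/(nL^{p+1}t_{\mathbf j})$. This contributes $(L-b|\mathbf j|)_++o(L)$ to $\log\#\mathcal G$, and rounding the $\xi_j$ contributes $O(L)$. Apply (A.4). ∎

For $|S|>0$, $0<\varepsilon\le1$ and $g=f'-f$, define
$$d_{S,\varepsilon}(f,f')=\frac1{|S|^2}\iint_{S^2}\min\Big\{1,\frac{|g(x)-g(y)|}{\varepsilon}\Big\}\,\mathrm dx\,\mathrm dy.$$

**Lemma A.2.** *(i) For Matérn kernels and $\|f\|_\infty\le n$,*
$$\Pi(f':d_{S,\varepsilon_n}(f,f')<1/2)\le Cn^2e^{-c|S|\Lambda_n}.$$

*(ii) For the SE kernel, fix $a_i\ge0$ and a sequence $\delta_n\le n^{-1+o(1)}$. Uniformly over $f\in\mathcal R_n$ and boxes $S\subset\Theta$ with sides $L^{-a_i}$,*
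$$\Pi(f':d_{S,1}(f,f')\le\delta_n)\le\exp\Big(-\frac{(1-o(1))\Lambda_n}{\prod_i(1+2a_i)}\Big).\tag{A.5}$$
*The same bound holds for $\Pi(f':\sup_S|f'-f|\le\delta_n)$, with any continuous $f$. With all $a_i=0$, (A.5) also holds uniformly over Borel sets $S$ of volume at least a fixed $\tau>0$.*

*Proof.* (i) We may assume $\|f'\|_\infty\le n$. If $d_{S,\varepsilon_n}<1/2$, then $|g-z|\le2\varepsilon_n$ on at least half of $S$, for one of $Cn^2$ constants $z\in\varepsilon_n\mathbb Z$. Fix $z$, call such points of $S$ *good*, and condition on the $\xi_j$.

Let $h^\nu=M\varepsilon_n$ with $M$ a large constant, and consider a lattice $v+h\mathbb Z^p$. The conditional variance of $G(x)$ at a lattice point, given the other lattice values, is the supremum of $\phi(x)^2$ over $\phi$ with $\|\phi\|_k\le1$ that vanish at the other points. By (F4) it is at least $ch^{2\nu}$. So any $j$ lattice points are all good with probability at most $(C/M)^j$.

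Let $N_v$ count the lattice points in $S$, and $N_v'$ the good ones. For large $M$,
$$\Pr(N_v'\ge N_v/4)\le2^{N_v}(C/M)^{N_v/4}\le e^{-N_v}.$$
The average of $N_v$ over $v\in[0,h)^p$ is $N=|S|h^{-p}=c|S|\Lambda_n$. If half of $S$ is good, the average of $N_v'\mathbf 1\{N_v'\ge N_v/4,\ N_v\ge N/8\}$ is at least $N/2-N/4-N/8=N/8$. The expectation of this average is at most $Ne^{-N/8}$. Markov's inequality completes the proof.

(ii) We first bound the probability of $\sup_S|f'-f|\le\delta_n$. By stationarity, we may centre (A.2) at the lower corner of $S$. Let $P_j$ be the Legendre polynomials on $[0,1]$. They satisfy $|P_j|\le1$, $\int_0^1x^iP_j=0$ for $i<j$, and $\int_0^1x^jP_j=(j!)^2/(2j+1)!\ge6^{-j}$.

Let $Y_{\mathbf j}$ be the average over $S$ of $G(x)e^{|x/l|^2/2}\prod_iP_{j_i}(L^{a_i}x_i)$. It involves only those $Z_{\mathbf i}$ with $\mathbf i\ge\mathbf j$. If $\mathbf j$ contributes to (A.4), the coefficient of $Z_{\mathbf j}$ is at least $e^{-o(L)}L^{-\sum_i(a_i+1/2)j_i}$. Given the $\xi_j$, our event confines each $Y_{\mathbf j}$ to an interval of length $C\delta_n$. Condition on the non-contributing $Z_{\mathbf j}$ and reveal the others in decreasing order of $|\mathbf j|$. Multiplying the conditional probabilities and using (A.4) gives the bound.

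Now let $f,f'\in\mathcal R_n$ and $d_{S,1}\le\delta_n$. Then $|g-z|\le2\delta_n+1/n$ on half of $S$, for one of at most $n^2$ constants $z\in n^{-1}\mathbb Z$. By (A.3) and (F5) with $j=\lfloor5J\rfloor$, we get $|g-z|\le n^{-1+o(1)}$ on the whole box $S$, or on all of $\Theta$ if $|S|\ge\tau$. A union bound over $z$ finishes the proof, since $L=o(\Lambda_n)$. ∎

### A.2 Properties of the chain

Call $\max\ell_f-\ell_f(x)$ the *depth* of $x$. Let $q_0=\min_{[-1,1]^p}q$ and
$$\gamma_f=q_0\int_\Theta e^{\ell_f-\max\ell_f}.$$
From any state, the transition kernel dominates $\gamma_f\pi_f$. After $m$ steps, the law of the chain therefore dominates $(1-(1-\gamma_f)^m)\pi_f$.

**Lemma A.3.** *(i) With probability at least $1-C/n$, we have $\ell_f(\theta_j)\ge\ell_f(\theta_i)-4L$ for all $i<j\le n$.*

*(ii) If $\pi_f(S)\le3L^{-3}$ and $n\gamma_f\ge L^4$, then more than $n/L$ samples lie in $S$ with probability at most $\exp(-cn\gamma_f/L^2)$.*

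*Proof.* (i) Start from $x$. On the event that the first move occurs at a given time, the new state has density at most $Ce^{\ell_f(y)-\ell_f(x)}$. Later steps preserve this bound, because $e^{\ell_f}$ is invariant. So each pair $i<j$ fails with probability at most $Cne^{-4L}$.

(ii) Let $m=\lceil L/\gamma_f\rceil\le2n/L^3$. Split the times $m,\dots,n$ into residue classes modulo $m$. Within a class, each sample lies in $S$ with conditional probability at most $4L^{-3}$. More than $n/L$ visits in total require at least $n/(2mL)$ visits in some class. By the binomial tail bound, this has probability at most $me^{-n/(2mL)}$. ∎

For $\rho\ge0$, let $p_\rho(f,f')$ be the probability that $f$ and $f'$ have the same path and that this path has at least $\rho n$ acceptances. Call an iteration of the chain of $f$ a *disagreement* if $f'$ would decide it differently. The paths are equal exactly when there is no disagreement. From $x$, a disagreement has probability
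$$\kappa(x)=\int q(y-x)\,|\alpha_f(x,y)-\alpha_{f'}(x,y)|\,\mathrm dy.$$

The function $a\mapsto\min\{1,e^a\}-\min\{1,e^{-a}\}$ has derivative $e^{-|a|}$. Considering the pairs $(x,y)$ and $(y,x)$ together, we see that $\operatorname{osc}_S\ell_f\le D$ implies
$$\frac1{|S|^2}\iint_{S^2}\min\Big\{1,\frac{|\alpha_f-\alpha_{f'}|}{\varepsilon}\Big\}\ge\tfrac12e^{-D-1}d_{S,\varepsilon}(f,f').\tag{A.6}$$

**Lemma A.4.** *If $\operatorname{osc}_S\ell_f\le D$, then*
$$p_0(f,f')\le2\exp\big(-cne^{-2D}\,\pi_f(S)\min\{\varepsilon|S|,\gamma_f\}\,d_{S,\varepsilon}(f,f')\big).$$

*Proof.* Thin the disagreements independently so that their probability from $x$ is $\min\{\kappa(x),\gamma_f\}$. Let $\bar\kappa$ be the $\pi_f$-mean of this probability. Put $m=\lceil1/\gamma_f\rceil$ and let $N$ count the thinned disagreements in $2m$ steps. From any start, $\mathbb EN\ge m\bar\kappa/2$ and $\mathbb EN^2\le(1+4m\gamma_f)\mathbb EN\le9\,\mathbb EN$. Hence $\Pr(N>0)\ge m\bar\kappa/18$. Using $\lfloor n/(2m)\rfloor$ consecutive blocks gives $p_0\le2e^{-n\bar\kappa/36}$.

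Let $I(x)\le1$ be the average over $y\in S$ of the integrand in (A.6). Then $\min\{\kappa(x),\gamma_f\}\ge c\min\{\varepsilon|S|,\gamma_f\}I(x)$. Also $\pi_f\ge e^{-D}\pi_f(S)/|S|$ on $S$. Now apply (A.6). ∎

**Lemma A.5.** *For each $\rho>0$ there is $\tau>0$ such that every $f$ satisfies one of the following:*

*(i) $p_\rho(f,f')\le Ce^{-cn}$ for all $f'$;*

*(ii) there is a set $S$ with $|S|\ge\tau/3$ and $\operatorname{osc}_S\ell_f\le1$ such that $p_\rho(f,f')\le C\exp(-cn\varepsilon\,d_{S,\varepsilon}(f,f'))$ for all $f'$ and $\varepsilon$.*

*Proof.* Write $\ell=\ell_f$ and define
$$U(x)=|\{\ell>\ell(x)\}|,\qquad V(x)=\int_{\{\ell\le\ell(x)\}}e^{\ell(y)-\ell(x)}\,\mathrm dy.$$
The acceptance probability from $x$ is at most $C(U(x)+V(x))$. The set $\{U\le U(x)/2\}$ has volume at least $U(x)/2$, and uphill moves never increase $U$. So the expected change of $U$ in one step is at most $-cU(x)^2+CV(x)$.

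Denote averages over $\theta_0,\dots,\theta_{n-1}$ by bars. By Azuma's inequality, outside an event of probability $2e^{-c\zeta^2n}$, the acceptance rate is at most $C(\overline U+\overline V)+\zeta$, and $c\,\overline{U^2}\le C\overline V+\zeta+1/n$. For small $\zeta$, an acceptance rate of at least $\rho$ then forces $\overline V\ge2\tau$ for some $\tau=\tau(\rho)>0$. As $V\le1$, the chain visits $H=\{V\ge\tau\}$ at least $\tau n$ times. If $H$ is empty, (i) follows.

Otherwise choose $x^*\in H$ with $\ell(x^*)\ge\sup_H\ell-1$, and let $S_j=\{j\le\ell(x^*)-\ell<j+1\}$. Since $\sum_{j\ge0}e^{-j}|S_j|\ge\tau$, some $j\ge0$ has $e^{-j/2}|S_j|\ge\tau/3$. Take $S=S_j$. From any point of $H$, a proposal in $S$ is accepted with probability at least $e^{-j-2}\ge c$. By (A.6), each visit to $H$ is followed by a disagreement within two steps with conditional probability at least $c\varepsilon d_{S,\varepsilon}$. At least $\tau n/2-1$ non-overlapping trials of this kind must fail, which gives (ii). ∎

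### A.3 Bounds for the cells

The next lemma controls all cells at once, without a union bound over the $2^n$ paths.

**Lemma A.6.** *Let $\rho\ge0$ and $B>0$. Suppose that every $f\in\mathcal F$ satisfies*
$$\Pi(f':p_\rho(f,f')>e^{-3B})\le e^{-B}.$$
*Then, with probability at least $1-e^{-B}$, every cell $\mathcal C$ whose path has at least $\rho n$ acceptances satisfies $\Pi(\mathcal C\cap\mathcal F)\le2e^{-B}$.*

*Proof.* Let $X$ be the $\Pi\otimes\Pi$-measure of the pairs that share such a cell although $p_\rho(f,f')\le e^{-3B}$. By Fubini's theorem $\mathbb EX\le e^{-3B}$, so $X\le e^{-2B}$ with the stated probability. For $x=\Pi(\mathcal C\cap\mathcal F)$ we have $x(x-e^{-B})\le X$, and the claim follows. ∎

We need two lower bounds as well. The *margin* of iteration $i$ is $|\log u_i-\ell_f(\theta_i')+\ell_f(\theta_{i-1})|$. Note that the density of $\log u_i$ is at most one.

**Lemma A.7.** *Let $Q$ be a cube, $\mathcal G$ a finite set of functions and $N\ge0$. There is a set $\mathcal T$ of paths, depending only on these objects and the random numbers, with*
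$$\log\#\mathcal T\le\log\#\mathcal G+n\varepsilon_n|Q|\log L+2NL$$
*and the following property. Suppose $f$ is uniformly within $\varepsilon_n$ of some $g\in\mathcal G$ on $Q$. Then, outside an event of probability $C/\log L$, the path of $f$ belongs to $\mathcal T$ whenever at most $N$ of its accepted moves have an endpoint outside $Q$.*

*Proof.* A code consists of some $g\in\mathcal G$, a list of at most $N$ iterations, and $\lfloor n\varepsilon_n|Q|\log L\rfloor$ bits. Decode it one iteration at a time. If $\theta_{i-1}$ or $\theta_i'$ is outside $Q$, accept exactly when $i$ is listed. Otherwise follow the decision of $g$, unless its margin is at most $2\varepsilon_n$, in which case read the next bit. Let $\mathcal T$ consist of the decoded paths.

To encode the path of $f$, a bit is needed only when $\theta_i'\in Q$ and the margin for $f$ is at most $4\varepsilon_n$. The expected number of such iterations is at most $Cn\varepsilon_n|Q|$. Apply Markov's inequality. ∎

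**Lemma A.8.** *Let $W$ be a positive function on $\Theta$. Let $N$ count the iterations of the chain of $m_t+\phi$ with $\theta_i'\in\Theta$ and margin at most $W(\theta_{i-1})+W(\theta_i')$. Then w.h.p.*
$$P_n(m_t+\phi)\ge e^{-C\|\phi\|_k^2}\,n^{-3N}\,\Pi(|f-m_t|\le W\text{ on }\Theta).$$

*Proof.* W.h.p. all margins exceed $n^{-2}$. The cell then contains $m_t+\phi+g$ whenever $|g|\le W$ and $|g(\theta_i')-g(\theta_{i-1})|\le n^{-2}$ at the $N$ counted iterations. Under the centred posterior, each of the latter constraints has probability at least $cn^{-2}\ge n^{-3}$. Apply (F2) and (F3). ∎

## Appendix B. Proofs of the results of Section 3

### B.1 Proof of Theorem 1

Fix any $\rho>0$. For Matérn kernels, Lemma A.5 with $\varepsilon=\varepsilon_n$ and Lemma A.2(i) verify the hypothesis of Lemma A.6 with $\mathcal F=\{\|f\|_\infty\le n\}$ and $B=c\Lambda_n$. For the SE kernel, take $\varepsilon=1$ and $\delta_n=L^{p+2}/n$. Lemmas A.5 and A.2(ii) then verify it with $\mathcal F=\mathcal R_n$ and $B=(1-o(1))\Lambda_n$.

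In both cases $\Pi(\mathcal F^c)\le e^{-B}$. So w.h.p.
$$\text{every path with at least }\rho n\text{ acceptances has probability at most }3e^{-B}.\tag{B.1}$$
By the ergodic theorem, the acceptance rate for each fixed $f$ has a positive limit. This gives the lower bounds in (a), (b) and (d). The lower bound in (a) implies the one in (c).

For the upper bounds, apply Lemmas A.1 and A.7 with $Q=\Theta$ and $N=0$. The path of $f\sim\Pi$ lies in $\mathcal T$ w.h.p. Here $\log\#\mathcal T$ is at most $2\Lambda_nn^\zeta$ for Matérn kernels and $(1+o(1))\Lambda_n$ for the SE kernel. This proves (c). The paths in $\mathcal T$ with probability below $1/(n\,\#\mathcal T)$ have total probability at most $1/n$, which proves (a).

By Lemma A.1 and (F2),
$$\Pi(\|f-m_t\|_\infty\le\varepsilon_n)\ge1/(2\,\#\mathcal G).\tag{B.2}$$
Apply Lemma A.8 with $\phi=0$ and $W=\varepsilon_n$. By Markov's inequality, $N\le n\varepsilon_n\log L$ w.h.p. This proves (b), and hence (d). ∎

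### B.2 Lower bound for $P_n^*$

For the SE kernel with $p=1$ we have $\Lambda_n^*=\Lambda_n$, so Theorem 1 suffices. Otherwise let $w=w_n$ for Matérn kernels, and $w=L^{-a}$ with $0<a<(p-1)/2$ for the SE kernel.

Fix $R$ with $\Pi(\operatorname{osc}_\Theta\ell_f\le R)\ge3/4$. For such $f$ we run the chain of $f+\phi$, with $\phi$ chosen below. We claim that w.h.p. at most $\log^2(1/w)$ accepted moves have an endpoint outside a fixed cube $Q$ of side $O(w)$.

*Matérn kernels with $\nu<1$.* Take $\phi=5L\,\psi((\cdot-\theta_0)/w)$, so that $\|\phi\|_k^2\le CL^2w^{-2\nu}$. Let $Q$ contain the part of the support of $\phi$ that lies in $\Theta$. Leaving $Q$ would lower $\ell_{f+\phi}$ by at least $5L-R$ from its initial value. By Lemma A.3(i), w.h.p. this never happens.

*All other cases.* Take $\phi=(L/w)\phi_1$, so that $\|\phi\|_k^2\le CL^2w^{-2}$. Let $v_i=\min_{j\le i}\|\theta_j\|$. By (A.1) and Lemma A.3(i), there is a constant $M$ such that w.h.p., for all $i$,
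$$\max\{\|\theta_{i-1}\|,\|\theta_i\|\}\le M(v_{i-1}+w).$$
Put $Q=[0,2Mw]^p$. An accepted move with an endpoint outside $Q$ then requires $v_{i-1}>w$ and $\|\theta_i'\|\le2Mv_{i-1}$. Such a proposal has conditional probability at most $Cv_{i-1}^p$.

On the other hand, by (A.1), a proposal in $\Theta$ of norm at most $cv_{i-1}$ does not decrease $\phi$, so it is accepted with probability at least $e^{-R}$. Hence $v_i\le v_{i-1}/2$ with conditional probability at least $cv_{i-1}^p$. This can happen only $O(\log(1/w))$ times while $v_{i-1}>w$. The expected number of proposals of the first kind is therefore $O(\log(1/w))$, and the claim follows from Markov's inequality.

Apply Lemma A.7 with $N=\log^2(1/w)$ and the set $\phi+\mathcal G$, where $\mathcal G$ is from Lemma A.1. Let $E$ be the union of the cells of the paths in $\mathcal T$. By Fubini's theorem and Markov's inequality, $\Pi(E-\phi)\ge1/2$ w.h.p. Since $P_n^*\ge\Pi(E)/\#\mathcal T$, (F3) gives
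$$-\log P_n^*\le C\|\phi\|_k^2+\log\#\mathcal G+n\varepsilon_n|Q|\log L+2L\log^2(1/w)+\log4.$$
For Matérn kernels $w^{-2s}=w^p\Lambda_n=\Lambda_n^*$. For the SE kernel all terms except $\log\#\mathcal G$ are $o(\Lambda_n)$, and we let $a$ approach $(p-1)/2$. Thus, for every $\zeta>0$, w.h.p.
$$-\log P_n^*\le\Lambda_n^*n^{\zeta/2}\ \ \text{(Matérn)},\qquad-\log P_n^*\le(1+\zeta)\Lambda_n^*\ \ \text{(SE)}.\tag{B.3}$$

### B.3 Upper bound for $P_n^*$ and proof of Theorem 3: Matérn kernels

Fix a small $\zeta>0$ and put $w=w_n$, $A=w^{-s}n^\zeta$ and $w_-=wn^{-5\zeta/s}$. Let $\beta=\nu-\zeta$ if $\nu\le1$. Otherwise fix $\beta\in(1,\min\{\nu,2\})$. Define $\mathcal R_n=\{\|f\|_{C^\beta}\le A\}$. By (F4), $\Pi(\mathcal R_n^c)\le C\exp(-c\Lambda_n^*n^{2\zeta})$.

For $f\in\mathcal R_n$, the function $\ell_f$ oscillates by at most one on any cube of side $w_-$. So $\gamma_f\ge cw_-^p$ and, for small $\zeta$,
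$$n\gamma_f\ge c\Lambda_n^*\,n^{\nu/(p+\nu)-5p\zeta/s}\ge\Lambda_n^*n^{2\zeta}.\tag{B.4}$$
Let $S_j$ be the set of points with depth in $[j,j+1)$, and let $S_j^+=S_{j-1}\cup S_j\cup S_{j+1}$. Call $S_j$ *heavy* if $j\le2L$ and $\pi_f(S_j)\ge L^{-4}$. Points deeper than $2L$ have $\pi_f$-mass at most $Ce^{-2L}/\gamma_f\le C/n$. The heavy sets therefore have total mass at least $1-3L^{-3}$.

For $v\in[w_-^p,w^pn^\zeta]$, let $\mathcal F(v)$ consist of those $f\in\mathcal R_n$ that have a heavy set with $|S_j^+|\ge v$. Apply Lemma A.4 with $S=S_j^+$, $D=3$ and $\varepsilon=\varepsilon_n$. By (B.4), $p_0(f,f')\le2\exp(-cv\Lambda_n/L^4)$ unless $d_{S,\varepsilon_n}<1/2$. Lemmas A.2(i) and A.6 now show that w.h.p. every cell $\mathcal C$ satisfies
$$\Pi(\mathcal C\cap\mathcal F(v))\le2\exp(-cv\Lambda_n/L^4).\tag{B.5}$$
Each point of $S_j$ lies in a cube of side $w_-$ contained in $S_j^+$, so $\mathcal F(w_-^p)=\mathcal R_n$. Hence $-\log P_n^*\ge\Lambda_n^*n^{-O(\zeta)}$ w.h.p. With (B.3), this gives $-\log P_n^*\simeq\Lambda_n^*$.

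Let $\mathcal B$ be the random set of $f\in\mathcal R_n$ whose path has more than $n/L$ samples outside the heavy sets of $f$. By Lemma A.3(ii) and (B.4), $\mathbb E\,\Pi(\mathcal B)\le\exp(-c\Lambda_n^*n^{2\zeta}/L^2)$.

Compare these bounds with (B.3). W.h.p. each of $\mathcal R_n^c$, $\mathcal B$ and $\mathcal F(w^pn^\zeta)$ occupies a vanishing fraction of every most probable cell. Such a cell therefore contains an $f$ outside all three sets. The most probable path is the path of this $f$. All but $n/L$ of its samples lie in heavy sets, and each heavy set satisfies
$$|S_j^+|<w^pn^\zeta.\tag{B.6}$$

Take a maximal subset of a heavy $S_j$ with mutual distances above $2w_-$. The associated cubes in $S_j^+$ are disjoint, so by (B.6) this subset has $n^{O(\zeta)}$ points. The balls of radius $2w_-\le w$ around them cover $S_j$. There are at most $2L+1$ heavy sets, which proves Theorem 3(a).

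Now let $\nu>1$. Suppose that $x$ lies in a heavy $S_j$, at distance $r_0$ from the nearest vertex. Then some coordinate $x_i$ lies in $[r_0,1-r_0]$. Put $r=\min\{r_0,A^{-1/\beta}\}$. For $|y|\le r$,
$$|\ell_f(x+ye_i)-\ell_f(x)-y\,\partial_i\ell_f(x)|\le CA|y|^\beta.$$
The depth of $x$ is at most $2L+1$, so taking $y=\pm r$ gives $r|\partial_i\ell_f(x)|\le2L+C$. Hence $\ell_f$ changes by at most $1/2$ for $|y|\le r/L^2$. Moving the other coordinates by up to $c/A$ changes it by at most a further $1/2$. Thus $|S_j^+|\ge cA^{1-p}r/L^2$, and (B.6) yields
$$r\le CL^2wn^{p\zeta}.$$
As $\beta>1$, the right-hand side is below $A^{-1/\beta}$ for small $\zeta$. So $r=r_0$, which proves Theorem 3(b) for Matérn kernels. ∎

### B.4 Upper bound for $P_n^*$ and proof of Theorem 3: SE kernel

Let $\mathcal F(a_1,\dots,a_p)$ consist of those $f\in\mathcal R_n$ for which the depth is at most $J$ throughout some box $S$ with sides $L^{-a_i}$, in any order. For such $f$, the quantities $e^{-2J}$, $|S|$, $\pi_f(S)$ and $\gamma_f$ are all at least $n^{-o(1)}$. By Lemma A.4, $p_0(f,f')>\exp(-L^{p+2})$ implies $d_{S,1}(f,f')\le n^{-1+o(1)}$. Lemmas A.2(ii) and A.6 show that w.h.p. every cell satisfies
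$$\Pi(\mathcal C\cap\mathcal F(a_1,\dots,a_p))\le\exp\Big(-\frac{(1-o(1))\Lambda_n}{\prod_i(1+2a_i)}\Big).\tag{B.7}$$

Put $a_0=(p-1)/2$, so that $A=L^{1+a_0}$. For $f\in\mathcal R_n$, the function $\ell_f$ oscillates by at most $CL^{1-\zeta}=o(J)$ on cubes of side $L^{-a_0-\zeta}$. Hence $\mathcal F(a_0+\zeta,\dots,a_0+\zeta)=\mathcal R_n$. Since $1+2a_0=p$, (B.7) and (B.3) give $-\log P_n^*\simeq p^{-p}\Lambda_n$.

Now let $p\ge2$. Fix $a_1<a_0$ with $a_1>\max\{1/2,1-\eta\}\,a_0$. Choose $\zeta>0$ so that $(1+2a_1)(p+2\zeta)^{p-1}<p^p$. Let $H_f$ be the set of points with depth at most $(\log L)^2$. As $\gamma_f\ge cA^{-p}$, we have $\pi_f(H_f^c)\le L^{-3}$.

We argue as in Section B.3, using (B.3), (B.7) and Lemma A.3(ii). W.h.p. every most probable cell contains some
$$f\in\mathcal R_n\setminus\mathcal F(a_1,a_0+\zeta,\dots,a_0+\zeta)$$
whose path has all but $n/L$ of its samples in $H_f$.

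Suppose that $x\in H_f$ is farther than $L^{-a_1}$ from every vertex. Then for some $i$ and all $|y|\le L^{-a_1}$, both points $x\pm ye_i$ lie in $\Theta$, and
$$\ell_f(x+ye_i)+\ell_f(x-ye_i)\ge2\ell_f(x)-CAL^{-2a_1}.$$
Since $2a_1>a_0$, the depth is $o(J)$ along this segment. It remains $o(J)$ when the segment is thickened by $L^{-a_0-\zeta}$ in the other directions. This contradicts the choice of $f$ and completes the proof of Theorem 3. ∎

### B.5 The acceptance rate in Theorem 2

For Matérn kernels, and for the SE kernel with $p\ge2$, the claim follows by comparing (B.1) with (B.3).

For the SE kernel with $p=1$ the two bounds agree to first order, so we need a finer comparison. Let $b_n=\Pi(\|f-m_t\|_\infty\le1/n)$. By (B.2) and Lemma A.2(ii), $-\log b_n\sim\Lambda_n$. We show that paths with at least $\rho n$ acceptances have probability at most $b_ne^{o(J^2)}$, while $P_n^*\ge b_ne^{cJ^2}$.

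*Paths with at least $\rho n$ acceptances.* Let $f\in\mathcal R_n$. Case (i) of Lemma A.5 is immediate, so consider case (ii). By (A.3), $f$ is within one of a polynomial of degree $o(\log L)$. It has bounded oscillation on $S$, so (F5) gives $\operatorname{osc}_\Theta\ell_f\le L^{o(1)}$. By Lemma A.4 with $S=\Theta$, the inequality $p_\rho(f,f')>e^{-L^3}$ then forces $d_{\Theta,1}(f,f')\le e^{\sqrt L}/n$.

If also $f'\in\mathcal R_n$, it follows that $\int_0^1|f'-f-z|\le CLe^{\sqrt L}/n$ for one of at most $n^2$ constants $z$. By (A.3), $f'-f-z$ is within $2n^{-2}$ of a polynomial $P$ of degree at most $5J$. Markov's inequality for polynomials gives $\|P\|_\infty\le CJ^2\int_0^1|P|\le e^{2\sqrt L}/n$.

These $f'$ are therefore covered by $n^2e^{CJ\sqrt L}=e^{o(J^2)}$ balls of radius $1/n$. Each ball has probability at most $b_n$ by (F2), and $\Pi(\mathcal R_n^c)=o(b_n)$. Lemma A.6 gives the required bound.

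*A more probable path.* Put $j=\lfloor J/2\rfloor$ and $j'=\lfloor J/20\rfloor$. Let $\mathcal V$ be the $j'$-dimensional space of functions $v(x)=e^{-x^2/(2l^2)}x^jP(x)$ with $\deg P<j'$. Applying (F5) to $P$ with $S=[3/4,1]$ gives
$$\sup_{[0,1/2]}|v|\le C(2/3)^j16^{j'}\|v\|_\infty\le e^{-cJ}\|v\|_\infty.$$
The coefficients of $x^jP(x)$ are at most $C^J\|v\|_\infty$. As $(j+j')!\le n$, (A.2) gives $\|v\|_k^2\le n^{1+o(1)}\|v\|_\infty^2$.

Fix a small $\lambda>0$. Let $W=2/n$ on $[0,1/2]$ and $W=2e^{\lambda J}/n$ elsewhere. The ball of radius $e^{\lambda J}/n$ in $\mathcal V$ contains at least $(e^{\lambda J}/3)^{j'}$ points at mutual distances at least $3/n$, and each has $\|v\|_k\le1$. The balls of radius $1/n$ around these points are disjoint and lie in $\{|g|\le W\}$. By (F3),
$$\Pi(|f-m_t|\le W\text{ on }\Theta)\ge b_ne^{\lambda J^2/21}.$$

Let $\phi=M\lambda J\phi_1$ and $f_0=m_t+\phi$. By (A.1), a constant $M$ independent of $\lambda$ ensures $\pi_{f_0}([1/2,1])\le e^{-\lambda J}$. Hence $\int W\,\mathrm d\pi_{f_0}\le4/n$. Also $\gamma_{f_0}\ge c/J$.

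A proposed move from $x$ to $y$ is counted in Lemma A.8 with probability at most $C\alpha_{f_0}(x,y)(W(x)+W(y))$. By reversibility, the stationary mean of this quantity is $O(1/n)$. The non-stationary start adds at most $C\|W\|_\infty/\gamma_{f_0}=o(1)$ to $\mathbb EN$. So $\mathbb EN=O(1)$, and $N\le\log L$ w.h.p. Lemma A.8 gives
$$P_n(f_0)\ge b_n\exp\big(\lambda J^2/21-C\lambda^2J^2-3L\log L\big).$$
For small $\lambda$ this is at least $b_ne^{cJ^2}$, which completes the proof of Theorem 2. ∎

## References

E. Angelino, E. Kohler, A. Waterland, M. Seltzer and R. P. Adams. Accelerating MCMC via parallel predictive prefetching. *UAI*, 2014.

F. Aurzada, I. A. Ibragimov, M. A. Lifshits and J. H. van Zanten. Small deviations of smooth stationary Gaussian processes. *Theory of Probability and Its Applications*, 53, 2009.

V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

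A. E. Brockwell. Parallel Markov chain Monte Carlo simulation by pre-fetching. *Journal of Computational and Graphical Statistics*, 15, 2006.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 25, 1997.

M. Järvenpää and J. Corander. Approximate Bayesian inference from noisy likelihoods with Gaussian process emulated MCMC. *Journal of Machine Learning Research*, 25, 2024. arXiv:2104.03942.

T. Kühn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. *Journal of Complexity*, 27, 2011.

J. Lember and A. A. Koloydenko. Bridging Viterbi and posterior decoding: a generalized risk approach to hidden path inference based on hidden Markov models. *Journal of Machine Learning Research*, 15, 2014.

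E. Meeds and M. Welling. GPS-ABC: Gaussian process surrogate approximate Bayesian computation. *UAI*, 2014.

T. P. Papp and C. Sherlock. Scalable couplings for the random walk Metropolis algorithm. arXiv:2211.12585, 2022.

A. G. Roberts, M. C. Dietze and J. H. Huggins. Surrogate-based Bayesian inference: uncertainty quantification and active learning. arXiv:2603.13646, 2026.

T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48, 2014.

F. Stahlberg and B. Byrne. On NMT search errors and model errors: cat got your tongue? *EMNLP-IJCNLP*, 2019.

A. M. Stuart and A. L. Teckentrup. Posterior consistency for Gaussian process approximations of Bayesian posterior distributions. *Mathematics of Computation*, 87, 2018.

A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *Journal of Machine Learning Research*, 12, 2011.

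C. S. Wallace and P. R. Freeman. Estimation and inference by compact coding. *Journal of the Royal Statistical Society B*, 49, 1987.
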